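\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Variance Bounds for Preference Consensus in Balanced Networks of Bayesian Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agents who learn from one another's noisy behavior come to share a preference whose value is random.
For two Gaussian agents, Kemp, Hongler and Gallay proposed an upper bound on the variance of this value, based on an approximation and on simulations.
In this paper, we study any finite, strongly connected network with independent Gaussian observation noise and arbitrary positive learning times.
We prove that the network form of their bound holds for all priors if and only if the network is balanced, meaning that each agent emits as much precision as it receives.
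It then holds at every time, and the limiting variance is at least the inverse of the total prior precision.
For the pair, we compute the limiting variance in closed form.
With common noise $\sigma$ and learning times $\alpha,\beta$, it lies between $1$ and $(2\pi^2-3)/9\approx1.86$ times $\sigma^2/(\alpha+\beta)$.
Both constants are optimal, and the gain over the earlier bound is unbounded.
On a fixed network, the variance stays bounded as a proper subgroup's priors vanish exactly when the subgroup's attention matrix has spectral radius below $1/2$.
We also prove consensus, a variance bound and absence of covariance collapse for a discrete-time model in which the agents learn covariance matrices too.
\end{abstract}

\maketitle

\section{Introduction}

Shared preferences often form without any outside reference.
Each member of a group treats the behavior of the others as evidence, and early accidents become fixed in the group's final opinion.
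The variance of that opinion measures how much of the outcome is due to chance.

Several models describe this mechanism.
Interacting urns and reinforced processes synchronize to a random limit \cite{DLM}.
On networks with a step size common to all agents, Aletti, Crimaldi and Ghiglietti obtained central limit theorems around that limit \cite{ACG}.
Gaussian learning without recall and averaging with growing self-confidence have been analyzed in the presence of a source of truth \cite{WC,Wang}.
Popescu and Vaidya treat time-dependent averaging without such a source, under a condition that makes disagreement decay exponentially \cite{PV}.
Bayesian gains decay like $1/t$ and do not meet this condition.

The closest work is that of Kemp, Hongler and Gallay \cite{KHG}, whose two agents have different learning times $\alpha$ and $\beta$.
They show that the difference of the preferences vanishes, after its variance peaks at a relaxation time $t^\star$.
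For the sum $\Sigma_t$ of the preferences and a common noise level $\sigma$, their Eqn.~(11) proposes the bound
\begin{equation}\label{old}
\Var\Sigma_t\le\sigma^2\Big[\frac1\alpha-\frac1{\alpha+t}+\frac1\beta-\frac1{\beta+t}\Big].
\end{equation}
The right side is obtained by neglecting the drift of $\Sigma_t$, which is exact when $\alpha=\beta$.
For $\alpha\ne\beta$ the inequality is supported by simulations.
The difficulty is that, with unequal learning times, no fixed average of the two preferences is a martingale.
Better bounds, networks and the nonlinear dynamics of covariances are left open in \cite{KHG}.

In this paper, we address these three questions for finite, strongly connected networks with independent observations.
We first compute the influence of each agent on the consensus.
We then add noise and prove our main result, Theorem~\ref{main}.
It bounds the variance from both sides at every time, and identifies the balanced networks as exactly those on which the analog of Eqn.~(\ref{old}) holds for all priors.
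Next we determine when the total prior precision alone controls the variance, and find the optimal constant for the pair.
We end with agents who also learn covariances.
The proofs are in the appendices.

\section{Bayesian Preference Dynamics on a Network}

Consider $N\ge2$ agents with preferences $X_i(t)$.
Let $w_{ij}\ge0$ be the precision per unit time with which $i$ observes $j$; we allow $w_{ii}>0$.
Throughout, the directed graph of positive weights is strongly connected.
When $w_{ij}>0$, agent $i$ receives the signal $X_j\,dt+w_{ij}^{-1/2}dB_{ij}$, where the $B_{ij}$ are independent Brownian motions.
The agent treats these signals as measurements of a fixed number, for which it has a Gaussian prior with deterministic mean $x_i$ and precision $\tau_i>0$.
Its preference is its posterior mean.

Put $d_i=\sum_jw_{ij}$.
The attention matrix, learning times and noise levels are
\[
W_{ij}=w_{ij}/d_i,\qquad\alpha_i=\tau_i/d_i,\qquad\sigma_i^2=1/d_i.
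\]
The conjugate update \cite{Murphy} then reads
\begin{equation}\label{sde}
dX_i=\frac{(WX)_i-X_i}{t+\alpha_i}\,dt+\frac{\sigma_i}{t+\alpha_i}\,dB_i,\qquad X_i(0)=x_i,
\end{equation}
with independent Brownian motions $B_i$.
Every irreducible stochastic $W$ and all positive $\alpha_i,\sigma_i$ arise in this way.
By \emph{the pair} we mean the model of \cite{KHG}, where $N=2$, $W_{12}=W_{21}=1$ and $(\alpha_1,\alpha_2)=(\alpha,\beta)$.

Let $\mu$ be the stationary distribution of $W$, and write
\[
\langle f\rangle=\sum_i\mu_if_i,\qquad\bar\alpha=\sum_i\mu_i\alpha_i,\qquad D=\sum_id_i,\qquad\tau=\sum_i\tau_i.
\]
The network is \emph{balanced} if $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$.
This is equivalent to $\mu_i=d_i/D$, and hence to $\mu_i\sigma_i^2$ being independent of $i$.
Every undirected network ($w_{ij}=w_{ji}$) is balanced.
The pair is balanced exactly when $\sigma_1=\sigma_2$, which is the standing assumption of \cite{KHG}.

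\subsection{Deterministic Dynamics}

Let $L=I-W$ and $A=\mathrm{diag}(\alpha_i)$.
Without noise, Eqn.~(\ref{sde}) becomes $\dot X=-(t+A)^{-1}LX$.
Its propagator $M(T,t)$ from time $t$ to time $T$ is a stochastic matrix, because $-(t+A)^{-1}L$ is a Markov generator.

To describe its limit, let $W^*_{ij}=\mu_jW_{ji}/\mu_i$ be the time reversal of $W$, and put $L^*=I-W^*$.
Run a continuous-time Markov chain $\xi$ with generator $-L^*$, and define
\begin{equation}\label{H}
H_i=\int_0^\infty e^{-r}\alpha_{\xi(r)}\,dr,\qquad\xi(0)=i.
\end{equation}
This random learning time is the mean of a Markovian stick-breaking measure.
Dietz, Lippitt and Sethuraman obtained such measures as occupation laws of chains whose jump rates decay like $1/t$ \cite{DLS}.

\begin{lemma}[Appendix \ref{appA}]\label{det}
As $T\to\infty$, $M(T,t)\to\one\,p(t)^\top$, where
\begin{equation}\label{q}
p_i(t)=(t+\alpha_i)q_i(t),\qquad q_i(t)=\mu_i\,\E\frac1{t+H_i}.
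\end{equation}
Moreover,
\begin{equation}\label{adj}
(t+A)\dot q=-W^\top q.
\end{equation}
\end{lemma}

Thus $p_i(t)$ is the weight that the consensus gives to agent $i$'s preference at time $t$.
Such weights are known as absolute probability sequences.
Using them to reduce a consensus process to a scalar martingale is a standard device; see for example \cite{PV}.

\subsection{Full Dynamics under Noisy Observation}

Define the mean preference $S_T=\langle X(T)\rangle$ and its variance $V(T)=\Var S_T$.
For the pair, $\Sigma_T=2S_T$.

\begin{proposition}[Appendix \ref{appA}]\label{law}
Almost surely, all the $X_i(t)$ converge to the same limit $X_\infty$.
This limit is Gaussian, with mean $p(0)\cdot x$ and variance
\begin{equation}\label{V}
V=\lim_{T\to\infty}V(T)=\sum_i\sigma_i^2\mu_i^2\int_0^\infty\Big(\E\frac1{t+H_i}\Big)^2dt.
\end{equation}
\end{proposition}

\subsubsection{Bounds on the variance}

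Write $\psi_T(a)=1/a-1/(a+T)$, with $\psi_\infty(a)=1/a$ and $V(\infty)=V$.
Neglecting the drift of $S_T$, as in \cite{KHG}, gives the estimate
\[
U(T)=\sum_i\sigma_i^2\mu_i^2\,\psi_T(\alpha_i).
\]
For the pair with common noise, $4U(t)$ is the right side of Eqn.~(\ref{old}).

\begin{theorem}[Appendix \ref{appB}]\label{main}
Let the network be strongly connected, and let $0<T\le\infty$.

(a) For all positive learning times,
\[
\frac{\psi_T(\bar\alpha)}{D}\le V(T)\le\max_j(\mu_j\sigma_j^2)\sum_i\mu_i\psi_T(\alpha_i).
\]

(b) If the network is balanced, then
\begin{equation}\label{two}
\frac1\tau-\frac1{\tau+DT}\le V(T)\le U(T).
\end{equation}
Both inequalities are equalities when the learning times coincide.
Otherwise both are strict at $T=\infty$.

(c) If the network is not balanced, then $V>U(\infty)$ for some learning times arbitrarily close to $(1,\dots,1)$.
\end{theorem}

In particular, Eqn.~(\ref{old}) is true, and its extension to unequal noise levels is false.
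The left side of Eqn.~(\ref{two}) is the variance of the posterior mean of a single Bayesian who holds the total prior precision $\tau$ and receives precision at the total rate $D$.
So on a balanced network, any inequality among the learning times makes the consensus more variable than that of this pooled agent.

The right side is the best possible bound on $V$ in terms of the $\alpha_i$ and $\sigma_i$ alone.
Indeed, replacing $W$ by $(1-\epsilon)I+\epsilon W$ preserves balance and $\mu$.
As $\epsilon\to0$, $H_i\to\alpha_i$ in probability, so $V\to U(\infty)$ by Eqn.~(\ref{V}).
For a fixed network, however, much more can be said.

\subsubsection{Asymptotic behavior for weak priors}

The bound $U(\infty)$ diverges as soon as one learning time tends to zero.
The next result gives the true order of $V$.
We use Eqn.~(\ref{V}) to define $V\in(0,\infty]$ also when some learning times are zero.
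For a set $\Omega$ of agents, $W_\Omega$ is the corresponding principal submatrix of $W$.

\begin{theorem}[Appendix \ref{appC}]\label{weak}
Fix a strongly connected network.

(a) Let $\Omega$ be a nonempty proper set of agents.
Set $\alpha_i=\epsilon$ on $\Omega$, and keep the other learning times fixed and positive.
Let $\rho$ be the spectral radius of $W_\Omega$, and $m$ the size of its largest Jordan block with eigenvalue $\rho$.
As $\epsilon\to0$, up to constant factors independent of $\epsilon$,
\[
V\asymp\begin{cases}
1,&\rho<1/2,\\
[\ln(1/\epsilon)]^{2m-1},&\rho=1/2,\\
\epsilon^{1-2\rho}[\ln(1/\epsilon)]^{2m-2},&\rho>1/2.
\end{cases}
\]

(b) Let $V_k$ be the value of $V$ when $\tau_k=1$ and all other prior precisions are zero.
The least $K$ such that $V\le K/\tau$ for all priors is $K=\max_kV_k$.
It is finite if and only if $W_\Omega$ has spectral radius below $1/2$ for every set $\Omega$ of $N-1$ agents.
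In particular, $K$ is finite for the pair and for all directed cycles without self-observation, and infinite for every undirected network with $N\ge3$.
\end{theorem}

Agents with weak priors therefore cause a large variance only if they pay enough attention to one another to amplify their own early noise.
The value $1/2$ is familiar from urn theory.
In \cite{ACG} it concerns the second eigenvalue of the whole network and the late-time rate of convergence.
Here it concerns a subgroup and the spread of the limit itself.

\subsection{Solutions for the Pair}

We now return to the two coordinates studied in \cite{KHG}.

\subsubsection{The Difference of Preferences}

\begin{proposition}[Appendix \ref{appD}]\label{relax}
For the pair with $\sigma_1=\sigma_2$, the variance of $X_1(t)-X_2(t)$ increases strictly up to a time $t^\star$ and decreases strictly afterwards.
This time satisfies
\[
(4^{1/3}-1)\min(\alpha,\beta)\le t^\star<\min(\alpha,\beta),
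\]
and both constants are optimal.
\end{proposition}

The faster learner thus sets the relaxation time to within a factor of about $1.7$.

\subsubsection{The Sum of Preferences}

If $\alpha=\beta$, Eqn.~(\ref{V}) gives $V=(\sigma_1^2+\sigma_2^2)/(4\alpha)$.
Otherwise label the agents so that $\alpha>\beta$, and put
\[
P=\frac\alpha{\alpha-\beta}-\frac{\alpha\beta\ln(\alpha/\beta)}{(\alpha-\beta)^2},\qquad
J=\frac{2\,\mathrm{Li}_2(1-\beta/\alpha)}{\alpha-\beta}-\frac{\beta\ln^2(\alpha/\beta)}{(\alpha-\beta)^2},
\]
where $\mathrm{Li}_2(z)=\sum_{n\ge1}z^n/n^2$.
The number $P$ is the weight of the first agent in the deterministic limit, found in \cite{KHG}.

\begin{theorem}[Appendix \ref{appD}]\label{pair}
For the pair with $\alpha>\beta$,
\begin{equation}\label{closed}
V=\frac{\sigma_1^2}3\Big[J-\frac{2P^2}\alpha+\frac{(1-P)^2}\beta\Big]
+\frac{\sigma_2^2}3\Big[J+\frac{P^2}\alpha-\frac{2(1-P)^2}\beta\Big].
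\end{equation}
For all $\alpha,\beta>0$,
\begin{equation}\label{uneq}
(\alpha+\beta)V\le\frac{\pi^2+3}9\max(\sigma_1^2,\sigma_2^2)+\frac{\pi^2-6}9\min(\sigma_1^2,\sigma_2^2),
\end{equation}
and the right side is the supremum of the left side over $\alpha,\beta$.
If $\sigma_1=\sigma_2=\sigma$, then
\begin{equation}\label{sharp}
\frac{\sigma^2}{\alpha+\beta}\le V\le\frac{2\pi^2-3}9\,\frac{\sigma^2}{\alpha+\beta},
\end{equation}
and both constants are optimal.
\end{theorem}

Eqn.~(\ref{old}) gives $V\le\sigma^2(\alpha+\beta)/(4\alpha\beta)$, which is governed by the weaker prior.
Eqn.~(\ref{sharp}) shows that the variance is governed by the stronger one.
The earlier bound exceeds the true value by a factor of order $\alpha/\beta$ when $\alpha\gg\beta$.

\subsection{Dynamics with Learned Covariances}

Finally, let time be discrete and let behaviors lie in $\mathbb R^\nu$.
Agent $i$ holds a mean $m_i(n)$ and a covariance $C_i(n)$.
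The initial values are deterministic, and each $C_i(0)$ is positive definite.
At step $n+1$, agent $i$ chooses $j$ with probability $W_{ij}$ and observes a fresh sample $y_i\sim\mathcal N(m_j(n),C_j(n))$.
Given the past, different agents do this independently.
With $\gamma=1/(n+1+\alpha_i)$, the updated values are
\begin{equation}\label{niw}
m_i'=m_i+\gamma(y_i-m_i),\qquad
C_i'=(1-\gamma)\big[C_i+\gamma(y_i-m_i)(y_i-m_i)^\top\big].
\end{equation}
These are the posterior means for a normal--inverse-Wishart prior with $\alpha_i$ pseudo-observations and $\alpha_i+\nu+1$ degrees of freedom \cite{Murphy}.
The noise now depends on the state of the network.

\begin{theorem}[Appendix \ref{appE}]\label{cov}
Let $W$ be irreducible and stochastic, and let all $\alpha_i>0$.
Under Eqn.~(\ref{niw}), almost surely all the pairs $(m_i(n),C_i(n))$ converge to the same limit $(m_\infty,C_\infty)$, and $C_\infty$ is positive definite.
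For all $u\in\mathbb R^\nu$ and $b\in\mathbb R$,
\[
\Var(u\cdot m_\infty)\le s^2\,(\max_j\mu_j)\sum_i\frac{\mu_i}{\alpha_i},\qquad
s^2=\max_j\big[u^\top C_j(0)u+(u\cdot m_j(0)-b)^2\big].
\]
\end{theorem}

For doubly stochastic $W$ the bound is $s^2N^{-2}\sum_i1/\alpha_i$, which is $U(\infty)$ with noise level $s$.
Accumulating data is known to prevent the collapse of a single Gaussian fitted to its own samples \cite{Kazdan}.
Theorem~\ref{cov} gives an almost sure statement of this kind for interacting agents.

\section{Discussion}

In this paper, we determined the law of the consensus reached by Gaussian agents with fixed, independent observation noise on a strongly connected network.
The estimate of \cite{KHG} is an upper bound for all priors precisely on balanced networks, where pooled inference gives a lower bound.
For a pair with common noise, the variance is always within a factor $1.86$ of the pooled value.
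No such uniform factor exists on an undirected network with three or more agents, so this stability is special to pairs among reciprocal networks.

Some questions remain open.
The constants in Theorem~\ref{weak}(a) depend on the network, and we have not controlled them as $N\to\infty$.
Our bounds on $t^\star$ cover only the pair with common noise.
For learned covariances, we have not identified the law of $(m_\infty,C_\infty)$.

\appendix

\section{Convergence and the Law of the Consensus}\label{appA}

We use the following observation repeatedly, in continuous and in discrete time.

\medskip\noindent(P) \emph{Suppose that a linear system has stochastic propagators which, from every starting time, converge to matrices with equal rows.
After an absolutely integrable (or summable) forcing is added, every solution still converges to a multiple of $\one$.}

\medskip\noindent This follows from variation of constants and dominated convergence.

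\subsection{Proof of Lemma \ref{det}}

A noiseless solution is bounded, so for $t\ge1$ it solves $\dot X=-LX/t+O(t^{-2})$.
The propagators $e^{-L\ln(T/t)}$ are stochastic and converge to $\one\mu^\top$, by irreducibility.
By (P), $M(T,t)\to\one\tilde p(t)^\top$ for some probability vector $\tilde p(t)$.
We must show that $\tilde p=p$.

Let $H_i^\epsilon$ be the integral (\ref{H}) along the shifted path $\xi(\epsilon+\cdot)$.
Then
\[
H_i-H_i^\epsilon=\int_0^\epsilon e^{-r}\big(\alpha_{\xi(r)}-H_i^\epsilon\big)dr,
\]
so $(H_i-H_i^\epsilon)/\epsilon\to\alpha_i-H_i$ almost surely and boundedly as $\epsilon\to0$.
Put $f_i(t)=\E(t+H_i)^{-1}$.
The Markov property gives $\E(t+H_i^\epsilon)^{-1}=(e^{-\epsilon L^*}f)_i$.
Differentiating at $\epsilon=0$, we find
\[
(L^*f)_i=\E\frac{H_i-\alpha_i}{(t+H_i)^2}=f_i+(t+\alpha_i)\dot f_i.
\]
Since $q_i=\mu_if_i$ and $\mu_i(W^*f)_i=(W^\top q)_i$, this is Eqn.~(\ref{adj}).
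Equivalently, $\dot p=L^\top(t+A)^{-1}p$.
Hence $p(T)^\top M(T,t)$ does not depend on $T$ and equals $p(t)^\top$.
As $T\to\infty$ we have $p(T)\to\mu$, and therefore $p(t)^\top=\mu^\top\one\,\tilde p(t)^\top=\tilde p(t)^\top$. \qed

\subsection{Proof of Proposition \ref{law}}

Let $Z_i(t)=\sigma_i\int_t^\infty(r+\alpha_i)^{-1}dB_i(r)$.
Then $Z(t)\to0$ almost surely.
Also $\E|Z(t)|=O((1+t)^{-1/2})$, so $\int_0^\infty|Z(t)|(1+t)^{-1}dt<\infty$ almost surely.
The process $Y=X+Z$ solves, path by path,
\[
\dot Y=-(t+A)^{-1}LY+(t+A)^{-1}LZ.
\]
By Lemma~\ref{det} and (P), $Y$ converges to a multiple of $\one$, and so does $X$.

For $t\le T$, put $q(t;T)=(t+A)^{-1}M(T,t)^\top\mu$.
Variation of constants gives
\begin{equation}\label{VT}
S_T=\mu^\top M(T,0)x+\sum_i\sigma_i\int_0^Tq_i(t;T)\,dB_i,\qquad
V(T)=\sum_i\sigma_i^2\int_0^Tq_i(t;T)^2dt.
\end{equation}
We have $0\le q_i(t;T)\le1/(t+\alpha_i)$ and $q(t;T)\to q(t)$.
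By dominated convergence, $S_T$ converges in $L^2$ to the Gaussian variable $p(0)\cdot x+\sum_i\sigma_i\int_0^\infty q_i\,dB_i$.
Its variance is given by Eqn.~(\ref{V}). \qed

\section{Bounding the Variance by Rearrangement}\label{appB}

Products of vectors are taken entrywise, and $h(t)$ is the vector with entries $1/(t+\alpha_i)$.
The upper bound below uses weak majorization in the sense of Hardy, Littlewood and P\'olya \cite{HLP}.
It works because the vectors $h(t)$ rank the agents in the same order at all times.

\begin{lemma}\label{comp}
Fix $\delta>0$ and an integer $n\ge1$, and write $h^k=h(k\delta)$.
Define
\begin{equation}\label{rec}
f^n=h^n,\qquad f^k=f^{k+1}+\delta\,h^k\,(W^*f^{k+1}),\quad0\le k<n.
\end{equation}
Then $\langle f^k\rangle\ge1/(k\delta+\bar\alpha)$ and $\langle(f^k)^2\rangle\le\langle(h^k)^2\rangle$ for $0\le k\le n$.
\end{lemma}

\begin{proof}
Note first that
\begin{equation}\label{hid}
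h^k=h^{k+1}+\delta h^kh^{k+1}.
\end{equation}

\emph{Lower bound.}
Let $\zeta_0,\zeta_1,\dots$ be a stationary chain with transition matrix $W^*$.
Expanding Eqn.~(\ref{rec}) gives
\[
\langle f^k\rangle=\sum_{l\ge0}\ \sum_{k\le k_0<\dots<k_l=n}\delta^l\,\E\prod_{j=0}^l\frac1{k_j\delta+\alpha_{\zeta_j}}.
\]
The function $(a_0,\dots,a_l)\mapsto\prod_j(k_j\delta+a_j)^{-1}$ is log-convex, hence convex, and $\E\alpha_{\zeta_j}=\bar\alpha$.
By Jensen's inequality, the sum is at least its value when every learning time equals $\bar\alpha$.
By Eqn.~(\ref{hid}), that value is $1/(k\delta+\bar\alpha)$.

\emph{Upper bound.}
Order the agents so that $\alpha_1\le\dots\le\alpha_N$.
Let $\mathcal K$ be the cone of nonnegative, nonincreasing vectors.
It contains every $h^k$ and is closed under products.
For $f\ge0$ and $0\le a\le1$, set
\[
F_a(f)=\max\{\langle\theta f\rangle:\theta\in[0,1]^N,\ \langle\theta\rangle\le a\}.
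\]
This functional is subadditive and positively homogeneous.
It is additive on $\mathcal K$, since there the maximum is always attained by filling the coordinates $1,2,\dots$ in order.
For $f\ge0$ and $g\in\mathcal K$, write $f\preceq g$ if $F_a(f)\le F_a(g)$ for all $a$.
This relation has four properties.

(i) It is preserved under nonnegative linear combinations, by the preceding remarks.

(ii) If $f\preceq g$, then $W^*f\preceq g$.
Indeed, $\langle\theta\,(W^*f)\rangle=\langle(W\theta)f\rangle$, where $W\theta\in[0,1]^N$ and $\langle W\theta\rangle=\langle\theta\rangle$.

(iii) If $f\preceq g$ and $h\in\mathcal K$, then $hf\preceq hg$.
By (i) it suffices to let $h$ be the indicator of $\{1,\dots,j\}$.
With $a'=\min(a,\langle h\rangle)$, we then have $F_a(hf)\le F_{a'}(f)\le F_{a'}(g)=F_a(hg)$.

(iv) If $f\preceq g$, then $\langle f^2\rangle\le\langle g^2\rangle$.
Indeed, $\langle(f-z)_+\rangle=\max_a[F_a(f)-za]$ for $z\ge0$, and $\langle f^2\rangle=2\int_0^\infty\langle(f-z)_+\rangle\,dz$.

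If $f^{k+1}\preceq h^{k+1}$, then (i)--(iii) and Eqn.~(\ref{hid}) give $f^k\preceq h^{k+1}+\delta h^kh^{k+1}=h^k$.
Backward induction and (iv) finish the proof.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

(a) Let $T<\infty$ and $f_i(t)=q_i(t;T)/\mu_i$.
From $\partial_tM(T,t)=M(T,t)(t+A)^{-1}L$ we obtain
\[
-\dot f=h(t)\,(W^*f),\qquad f(T)=h(T).
\]
With $\delta=T/n$, Eqn.~(\ref{rec}) is an Euler scheme for this linear equation, whose coefficients are smooth.
The scheme therefore converges uniformly on $[0,T]$, and Lemma~\ref{comp} yields
\begin{equation}\label{point}
\langle f(t)\rangle\ge\frac1{t+\bar\alpha},\qquad\langle f(t)^2\rangle\le\langle h(t)^2\rangle.
\end{equation}
Since $\sum_i\sigma_i^{-2}=D$, the Cauchy--Schwarz inequality gives the first of the bounds
\[
\frac{\langle f\rangle^2}D\le\sum_i\sigma_i^2\mu_i^2f_i^2\le\max_j(\mu_j\sigma_j^2)\,\langle f^2\rangle,
\]
and the second is immediate.
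Insert Eqn.~(\ref{point}), integrate over $[0,T]$ and use Eqn.~(\ref{VT}).
The case $T=\infty$ follows by taking the limit.

(b) On a balanced network, $\mu_i\sigma_i^2=1/D$ and $D\bar\alpha=\tau$, so (a) becomes Eqn.~(\ref{two}).
Its two outer terms agree when the learning times coincide.

Suppose that they do not coincide, and take $T=\infty$, so that $f_i(t)=\E(t+H_i)^{-1}$.
We show that both inequalities in Eqn.~(\ref{point}) are strict.
The variable $H_i$ comes arbitrarily close to each $\alpha_j$ with positive probability, and $\sum_i\mu_i\E H_i=\bar\alpha$.
Strict convexity therefore gives $\langle f\rangle>1/(t+\bar\alpha)$.
Next, let
\[
G=\int_0^\infty e^{-r}e^{-rL^*}dr=(I+L^*)^{-1}.
\]
This matrix is stochastic and preserves $\mu$.
Almost every path of $\xi$ spends positive time in every state, so Jensen's inequality along the path gives $f_i<(Gh)_i$.
Hence $\langle f^2\rangle<\langle(Gh)^2\rangle\le\langle h^2\rangle$.

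(c) Put $c_i=\sigma_i^2\mu_i^2$, and take $\alpha_i=1+\epsilon g_i$ for a fixed vector $g$.
Then $|H_i-1|\le\epsilon\max_j|g_j|$ and $\E H_i=1+\epsilon(Gg)_i$.
Uniformly in $t$,
\[
\E\frac1{t+H_i}=\frac1{t+1}-\frac{\epsilon(Gg)_i}{(t+1)^2}+O\Big(\frac{\epsilon^2}{(t+1)^3}\Big).
\]
Eqn.~(\ref{V}) now gives $V-U(\infty)=\epsilon\,c^\top(I-G)g+O(\epsilon^2)$.
The identity $c^\top G=c^\top$ is equivalent to $c^\top W^*=c^\top$, hence to $c\propto\mu$, hence to balance.
On an unbalanced network we can thus choose $g$ with $c^\top(I-G)g>0$.
Then $V>U(\infty)$ for all small $\epsilon>0$. \qed

\section{Weak Priors}\label{appC}

\subsection{Proof of Theorem \ref{weak}(a)}

Let $0<\epsilon\le1$; all constants below are independent of $\epsilon$.
By Eqn.~(\ref{q}) and $p_i\le1$,
\[
\frac{\mu_i}{t+\max_j\alpha_j}\le q_i(t)\le\frac1{t+\alpha_i}.
\]
So the times $t\ge1$ contribute an amount of order one to $V$, and the agents outside $\Omega$ contribute $O(1)$.

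For $0\le t\le1$, put $t+\epsilon=(1+\epsilon)e^{-r}$, where $0\le r\le R=\ln(1+1/\epsilon)$.
Let $y(r)$ be the restriction of $q(t)$ to $\Omega$.
Then
\begin{equation}\label{Vy}
V\asymp1+\int_0^Re^{-r}|y(r)|^2dr.
\end{equation}
By Eqn.~(\ref{adj}), $dy/dr=W_\Omega^\top y+b$, where $b_i=\sum_{j\notin\Omega}W_{ji}q_j$ is nonnegative and bounded.
Every entry of $y(0)$ is of order one.
Let $E(r)$ be the sum of the entries of the nonnegative matrix $e^{rW_\Omega}$.
Variation of constants gives
\[
c\,E(r)\le|y(r)|\le C\Big[E(r)+\int_0^rE(u)\,du\Big].
\]
By the Perron--Frobenius theorem, $\rho$ is an eigenvalue of $W_\Omega$, and every other eigenvalue has smaller real part.
The Jordan form therefore gives $E(r)\asymp(1+r)^{m-1}e^{\rho r}$.
If $\rho=0$, then $y$ grows at most polynomially, and $V\asymp1$.
If $\rho>0$, then $|y|\asymp E$, and Eqn.~(\ref{Vy}) becomes
\[
V\asymp1+\int_0^R(1+r)^{2m-2}e^{(2\rho-1)r}dr.
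\]
The three cases follow. \qed

\subsection{Proof of Theorem \ref{weak}(b)}

For a fixed path, $H_i$ is a nonnegative linear function of $(\tau_1,\dots,\tau_N)$.
Thus, for $t>0$, $\E(t+H_i)^{-1}$ is nonnegative, convex and nonincreasing in these variables, and so is its square.
Hence $V$ is convex and nonincreasing.
Rescaling $t$ shows that it is homogeneous of degree $-1$.
Convexity on the simplex $\tau=1$ now gives $\tau V\le\max_kV_k$.

Conversely, fix $\tau_k=1$ and let all the other learning times equal $\epsilon\downarrow0$.
Then $\tau\to1$, and $V\uparrow V_k$ by monotone convergence.
This proves $K=\max_kV_k$, and (a) gives the criterion for finiteness.

Deleting one agent from the pair or from a directed cycle leaves a nilpotent matrix, so $\rho=0$.
For an undirected network with $N\ge3$, choose $k$ with $\mu_k\le1/3$, and let $\Omega$ consist of the other agents.
The matrix $W_\Omega$ is self-adjoint for the weights $\mu_i$.
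The Rayleigh quotient of the constant vector gives
\[
\rho\ge\frac{\sum_{i,j\ne k}\mu_iW_{ij}}{1-\mu_k}\ge\frac{1-2\mu_k}{1-\mu_k}\ge\frac12,
\]
so $K=\infty$. \qed

\section{The Pair}\label{appD}

\subsection{Proof of Proposition \ref{relax}}

By symmetry and scaling, take $\sigma_1=\sigma_2=1$ and $\beta=1\le\alpha$.
Put $x=t+1$, $y=t+\alpha$, $a=1/x$ and $b=1/y$.
The variance $v$ of the difference satisfies $v(0)=0$ and
\[
\dot v=2(a+b)(g-v),\qquad g=\frac{a^2+b^2}{2(a+b)}.
\]
The derivative $\dot g$ has the sign of $(a^2+b^2)^2-2(a+b)(a^3+b^3)$, which is negative by Cauchy--Schwarz.
So $g-v$ starts positive and has negative derivative at each of its zeros.
It therefore has at most one zero, where it changes sign.

Integration gives $v=(x^3-1+y^3-\alpha^3)/(3x^2y^2)$.
Hence $g-v$ has the sign of
\[
F(t,y)=3xy(x^2+y^2)-2(x+y)\big[x^3-1+y^3-(y-t)^3\big].
\]
We have $F(1,y)=-6y^2+20y-32<0$, so the zero $t^\star$ exists and $t^\star<1$.
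At $t_0=4^{1/3}-1$ we have $F(t_0,x)=6x(x^3-4)=0$ and
\[
\partial_yF(t_0,y)=9(1-t_0)y^2-12t_0y+6+6t_0^2+4t_0^3.
\]
Since $t_0<0.6$, we have $144t_0^2<216(1-t_0)$, so this quadratic is positive.
As $y\ge x$, it follows that $t^\star\ge t_0$, with equality when $\alpha=1$.
Finally, for fixed $t<1$, $F(t,y)\sim3(1-t)y^3$ as $y\to\infty$.
Thus $t^\star\to1$ as $\alpha\to\infty$. \qed

\subsection{Proof of Theorem \ref{pair}}

Put $\delta=\alpha-\beta$.
Then $H_i=\beta+\delta\Theta_i$, where $\Theta_i$ is the discounted time spent in state $1$.
Conditioning on the first jump gives the identities in law
\[
1-\Theta_1\overset{d}{=}R\,(1-\Theta_2),\qquad\Theta_2\overset{d}{=}R'\,\Theta_1,
\]
with independent uniform factors $R,R'$ on $[0,1]$.
Iterating $\Theta_1\overset{d}{=}1-R+RR'\Theta_1$ shows that they have only one solution among laws on $[0,1]$.
Multiplying a variable of density $2u$ by an independent uniform variable produces the density $2(1-u)$.
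So $\Theta_1$ and $\Theta_2$ have densities $2u$ and $2(1-u)$, and
\[
q_1(t)=\int_0^1\frac{u\,du}{t+\beta+\delta u},\qquad q_1(t)+q_2(t)=\frac1\delta\ln\frac{t+\alpha}{t+\beta}.
\]
In particular, $\alpha q_1(0)=P$ and $\beta q_2(0)=1-P$.
Substitute $z=\ln[(t+\alpha)/(t+\beta)]$, put $k=\ln(\alpha/\beta)$, and integrate by parts:
\[
\int_0^\infty(q_1+q_2)^2dt=\frac1\delta\int_0^k\frac{z^2e^z\,dz}{(e^z-1)^2}
=\frac1\delta\Big[2\,\mathrm{Li}_2(1-e^{-k})-\frac{k^2}{e^k-1}\Big]=J.
\]

Let $I_i=\int_0^\infty q_i^2\,dt$ and $I_{12}=\int_0^\infty q_1q_2\,dt$.
By Eqn.~(\ref{adj}), $\frac d{dt}[(t+\alpha_i)q_i^2]=q_i^2-2q_1q_2$.
Integrating, we obtain the linear system
\[
I_1-2I_{12}=-\frac{P^2}\alpha,\qquad I_2-2I_{12}=-\frac{(1-P)^2}\beta,\qquad I_1+I_2+2I_{12}=J.
\]
Its solution, inserted in $V=\sigma_1^2I_1+\sigma_2^2I_2$, gives Eqn.~(\ref{closed}).

As $(\alpha,\beta)\to(1,0)$, we have $J\to\pi^2/3$ and $1-P=O(\beta\ln(1/\beta))$.
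Therefore
\[
V\to\frac{\pi^2-6}9\,\sigma_1^2+\frac{\pi^2+3}9\,\sigma_2^2.
\]
At the other end of the segment $\alpha+\beta=1$, the noise levels are exchanged.
Since $V$ is convex and homogeneous of degree $-1$ (Appendix~\ref{appC}), the supremum of $(\alpha+\beta)V$ is the larger of these two limits.
This proves Eqn.~(\ref{uneq}) and the upper bound in Eqn.~(\ref{sharp}).
The lower bound is Theorem~\ref{main}(b), and it is attained at $\alpha=\beta$. \qed

\section{Learned Covariances}\label{appE}

We prove Theorem~\ref{cov} in three steps.
Let $\Gamma_n=(n+1+A)^{-1}$, and let $\mathcal F_n$ be the history up to step $n$.

\subsection{Convergence}

Put $Q_i=C_i+m_im_i^\top$.
Eqn.~(\ref{niw}) gives $Q_i'=(1-\gamma)Q_i+\gamma y_iy_i^\top$.
Fix one entry of $m_i$ or of $Q_i$, and collect it over the agents in a vector $z$.
Then
\begin{equation}\label{z}
z(n+1)=(I-\Gamma_nL)z(n)+\Gamma_n\eta(n+1),
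\end{equation}
where, given $\mathcal F_n$, the coordinates of $\eta(n+1)$ are centered and independent.

Let $R_i=\operatorname{tr}Q_i$.
Every Gaussian vector satisfies $\E|y|^4\le3(\E|y|^2)^2$, by the scalar case and Minkowski's inequality.
Hence $\E[|y_i|^4\mid\mathcal F_n]\le3\sum_jW_{ij}R_j(n)^2$.
Since $I-\Gamma_nL$ is stochastic,
\[
\max_i\E R_i(n+1)^2\le\Big[1+\frac3{(n+1)^2}\Big]\max_i\E R_i(n)^2.
\]
Thus $R_i(n)$ and $\eta(n)$ are bounded in $L^2$.

We have $I-\Gamma_nL=e^{-L/(n+1)}+O(n^{-2})$.
By (P), the products of the matrices $I-\Gamma_nL$ converge to matrices with equal rows.
The tails $Z(n)=\sum_{k\ge n}\Gamma_k\eta(k+1)$ tend to zero almost surely, and $\E|Z(n)|=O(n^{-1/2})$.
The sequence $z+Z$ solves the noiseless recursion with the forcing $\Gamma_nLZ(n)$, which is almost surely summable.
By (P) again, $z(n)$ converges almost surely to a multiple of $\one$.
So the $m_i$ have a common limit, as do the $Q_i$ and therefore the $C_i$.

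\subsection{The variance bound}

Take $z_i=u\cdot m_i$, and put
\[
a_j=u^\top C_ju+(u\cdot m_j-b)^2=u^\top Q_ju-2b\,u\cdot m_j+b^2.
\]
By Eqn.~(\ref{z}), $\E a(n+1)=(I-\Gamma_nL)\E a(n)$, so $\E a_j(n)\le s^2$.
It follows that
\[
\E\eta_i(n+1)^2\le\E(u\cdot y_i-b)^2=(W\E a(n))_i\le s^2.
\]

Fix a horizon $n$.
Define $p^n=\mu$, $p^k=(I-\Gamma_kL)^\top p^{k+1}$ and $q^k=(k+A)^{-1}p^k$.
Then
\[
\langle z(n)\rangle=p^0\cdot z(0)+\sum_{k=1}^nq^k\cdot\eta(k),\qquad
q^k=q^{k+1}+(k+A)^{-1}W^\top q^{k+1}.
\]
So $f_i^k=q_i^k/\mu_i$ satisfies Eqn.~(\ref{rec}) with $\delta=1$.
The variables $\eta_i(k)$ are uncorrelated, and Lemma~\ref{comp} gives
\[
\Var\langle z(n)\rangle\le s^2(\max_j\mu_j)\sum_{k=1}^n\sum_i\frac{\mu_i}{(k+\alpha_i)^2}
\le s^2(\max_j\mu_j)\sum_i\frac{\mu_i}{\alpha_i}.
\]
The means $\E\langle z(n)\rangle$ converge to $\E(u\cdot m_\infty)$, by boundedness in $L^2$.
Fatou's lemma then gives the same bound for $\Var(u\cdot m_\infty)$.

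\subsection{Absence of collapse}

Let $\ell_i=\ln\det C_i$.
At each fixed time, $\ell_i$ has a deterministic lower bound and $\ell_i\le R_i$, so it is integrable.
By Eqn.~(\ref{niw}),
\[
\ell_i'-\ell_i=\nu\ln(1-\gamma)+\ln\big(1+\gamma|C_i^{-1/2}(y_i-m_i)|^2\big).
\]
Condition on $\mathcal F_n$ and on the observed agent $j$.
The vector $C_i^{-1/2}(y_i-m_i)$ is then Gaussian.
Its covariance has eigenvalues $e^{\theta_1},\dots,e^{\theta_\nu}$ with $\sum_k\theta_k=\ell_j-\ell_i$.
In an orthonormal eigenbasis its coordinates are independent, and centering a normal variable makes its absolute value stochastically smaller.
The conditional mean of the last logarithm is therefore at least
\[
\Phi(\theta)=\E\ln\Big(1+\gamma\sum_ke^{\theta_k}g_k^2\Big),
\]
where $g$ is a standard Gaussian vector.

The function $\Phi$ is symmetric, and it is convex because the logarithm of a sum of exponentials is convex.
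Hence
\[
\Phi(\theta)\ge\Phi(0)+\kappa\sum_k\theta_k,\qquad\kappa=\E\frac{\gamma g_1^2}{1+\gamma|g|^2}\in(0,1),
\]
where $\kappa$ depends only on $i$ and $n$.
Also $\Phi(0)\ge\gamma\nu-\gamma^2\E|g|^4/2$ and $\ln(1-\gamma)\ge-\gamma-\gamma^2/(1-\gamma)$, so the terms of first order in $\gamma$ cancel.
Averaging over $j$ and $\mathcal F_n$, we obtain, for a constant $c$,
\[
\E\ell_i(n+1)\ge(1-\kappa)\,\E\ell_i(n)+\kappa\sum_jW_{ij}\E\ell_j(n)-\frac c{(n+1)^2}.
\]
Thus $\min_i\E\ell_i(n)$ is bounded below, and the nonnegative variables $R_i(n)-\ell_i(n)$ have bounded expectations.
By Fatou's lemma their limit is almost surely finite.
This forces $\det C_\infty>0$ almost surely. \qed

\end{document}
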